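# Integrated Communication and Bayesian Estimation with Two Transmitters: Worst-Case and Outage Rate-MSE Regions of Label-Revealing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters send independent messages while their signals probe a fixed continuous state. We require a small Bayesian mean-squared error (MSE) for every pair of codewords, or for all but an exponentially small fraction of the pairs. The MSE depends on the joint composition of a pair, which neither transmitter controls. For finite alphabets, regular sensing channels, and multiple-access channels that reveal to the decoder the part of each input that determines the Fisher information, we give a single-letter rate-MSE region for every outage exponent. The converse rests on a lower bound on the frequencies of approximate joint types in an arbitrary pair of codebooks, proved by coupling the codebooks in opposite orders. For other channels the formula is an inner bound with an explicit gap. Examples show that it can fail without the revealing assumption, and with three or more transmitters.

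**Index Terms:** Integrated sensing and communication, multiple-access channel, Bayesian estimation, constant composition codes, couplings.

## I. Introduction

In integrated sensing and communication (ISAC), the waveform that probes the environment is selected by the data. Some messages may therefore give a poorer estimate than others, and a sensing guarantee that does not rely on the statistics of the traffic must hold for all of them.

Seo [1] obtained such a guarantee for one transmitter and a fixed random state. Earlier work used the Bayesian Cramér-Rao bound (BCRB) as a proxy [2]. Building on [3], Seo characterized the exact asymptotic MSE of the *worst* codeword. The worst-case requirement costs nothing there, because a constant composition code gives all codewords the same Fisher information.

We ask what the requirement costs when two transmitters, each unaware of the other's message, illuminate the same state. Each can fix its own composition, but the joint composition varies with the pair of messages. Multiple-access ISAC has been studied for i.i.d. states under average distortion [4], and [5] bounds a finite-blocklength estimation error through the largest correlation between codewords. We know of no exact tradeoff for the worst pair. Our contributions and their relation to earlier work are as follows.

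- We determine the rate-MSE region for every outage exponent, including the worst case (Thm. 1). We assume finite alphabets, standard regularity, and a *label-revealing* communication channel. This class contains noiseless links. It also contains noisy links on which, as in the example of [1], the Fisher information depends only on band choices that the decoder sees.

- The converse uses a general result on two codebooks (Thm. 2). Sharp results were known for one linear constraint on the joint type [6], [7], and for one prescribed joint type or an exponential moment of one linear function [8]. The BCRB gives a linear constraint, but the exact MSE does not. Thm. 2 provides one auxiliary variable that serves all constraints at once. It is also an approximate counterpart, valid at every rate, of the Frankl-Rödl theorem for nearly full-rate families [9].

- We delimit the formula. For any two-transmitter channel in our model, it is correct up to the equivocation of the labels (Cor. 1), and it can be strictly suboptimal on erasure links. With three or more transmitters it can lose an arbitrarily large factor in sum rate, even on noiseless links (Thm. 3).

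The idea of coupling in opposite time directions comes from the Brownian proof of the symmetrized Talagrand inequality by Courtade, Fathi, and Mikulincer [10]. We combine a discrete version of it with Marton's transportation inequality [11] and with conditioning on random coordinates, as in [12].

## II. Formulation & Preliminary

### A. Formulation

The state $S$ lies in a compact interval $\mathcal S$ and is fixed during transmission. Given $S=s$, an input pair $x=(x_1,x_2)$ produces the decoder's observation $\tilde Y$ and the estimator's observation $Y$ through memoryless channels $p(\tilde y|x,s)$ and $W_s(y|x)$. All alphabets are finite, logarithms are binary, and $\|\cdot\|$ is the $\ell_1$ norm. Write

$$J_x(s)=\sum_y \frac{(\partial_sW_s(y|x))^2}{W_s(y|x)}$$

for the Fisher information. We assume the following throughout.

- The prior density $p(s)$ is continuous and positive in the interior of $\mathcal S$, and $p(\tilde y|x,s)$ is continuous in $s$.
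- Each $W_s(y|x)$ is positive and continuously differentiable in $s$. The map $s\mapsto W_s$ is injective, and $\sum_xJ_x(s)>0$ for all $s$.

*Labels* are surjective maps $u=f_1(x_1)\in\mathcal U$ and $v=f_2(x_2)\in\mathcal V$ such that $J_x(s)=J_{u,v}(s)$ depends on $x$ only through $(u,v)$. The identity maps always qualify. The communication channel is *label-revealing* if $(U,V)$ is a fixed function of $\tilde Y$.

A code has two open-loop encoders $x_j^n(m_j)$, $m_j\in[1:2^{nR_j}]$, a decoder, and an estimator $\hat s$ that knows both messages. The messages are independent and uniform. The error probability $P_e^{(n)}$ is averaged over the messages and the state. Put

$$\mathsf{MSE}(m_1,m_2)=\mathbb E[(S-\hat s)^2\mid m_1,m_2],$$

and let $P_{\rm out}^{(n)}(\beta)$ be the fraction of message pairs with $n\,\mathsf{MSE}>\beta$.

Fix $E\in[0,\infty]$. A triple $(R_1,R_2,\alpha)$ is achievable with outage exponent $E$ if some sequence of codes has $P_e^{(n)}\to0$ and

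$$2^{nE}P_{\rm out}^{(n)}(\beta)\to0\quad\text{for every }\beta>\alpha .$$

For $E=\infty$ this means that $P_{\rm out}^{(n)}(\beta)=0$ for all large $n$, which is the worst-case criterion of [1]. The region $\mathcal R(E)$ is the closure of the achievable triples.

### B. Preliminary

For a distribution $Q$ on $\mathcal U\times\mathcal V$, let

$$J_Q(s)=\sum_{u,v}Q(u,v)J_{u,v}(s),\qquad \Phi(Q)=\mathbb E\big[1/J_Q(S)\big]\in(0,\infty].$$

If $Q\ge\lambda Q'$ entrywise with $\lambda>0$, then $\Phi(Q)\le\Phi(Q')/\lambda$.

The next fact underlies [1], [3]. We include a proof under our assumptions. It applies to any number of transmitters.

**Lemma 1.** *Consider known input sequences of increasing length $n$ whose types converge to $P$, and let $Q$ be the label distribution of $P$. Every estimator satisfies $\liminf n\,\mathsf{MSE}\ge\Phi(Q)$. If $P$ has full support, the posterior mean satisfies $n\,\mathsf{MSE}\to\Phi(Q)$.*

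*Proof.* Let $P_n,Q_n$ be the input and label types. For smooth $\chi$ supported in the interior of $\mathcal S$, integration by parts gives

$$\sum_{y^n}\int(\hat s-s)\,\partial_s[\chi(s)p(y^n|s)]\,ds=\int\chi .$$

Cauchy-Schwarz then yields the weighted van Trees inequality [13]

$$\Big(\int\chi\Big)^2\le \mathsf{MSE}\cdot\int\frac{n\chi^2J_{Q_n}+(\chi')^2}{p}.$$

Let $n\to\infty$, and then let $\chi$ approximate $\zeta p/(J_Q+\gamma)$, where $\gamma>0$ and $0\le\zeta\le1$ is a continuous cutoff. This gives $\liminf n\,\mathsf{MSE}\ge\mathbb E[\zeta/(J_Q+\gamma)]$. Letting $\zeta\uparrow1$ and $\gamma\downarrow0$ proves the lower bound.

For the upper bound, it suffices to exhibit one estimator. Let $\hat W$ be the empirical channel, and let $\hat s$ minimize

$$\sum_{x,y}P_n(x)\frac{(\hat W(y|x)-W_r(y|x))^2}{W_r(y|x)}$$

over $r\in\mathcal S$. Our assumptions give $|r-s|\le C\|W_r-W_s\|$. Comparing the criterion at $\hat s$ and at the true state $s$ gives $|\hat s-s|\le C'\|\hat W-W_s\|$. Thus $\sqrt n(\hat s-s)$ has uniformly bounded fourth moments. For interior $s$, expanding the criterion on the scale $n^{-1/2}$ gives

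$$\hat s-s=\frac1{J_Q(s)}\sum_{x,y}P(x)\frac{\partial_sW_s(y|x)}{W_s(y|x)}\big(\hat W(y|x)-W_s(y|x)\big)+o_P(n^{-1/2}).$$

Hence $\sqrt n(\hat s-s)$ converges in law to $\mathcal N(0,1/J_Q(s))$. Uniform integrability and bounded convergence finish the proof. ∎

We also use Marton's inequality [11] in the following form. Any distribution $\rho$ and any product distribution $\rho_0$ on sequences of length $m$ have a coupling with expected Hamming distance at most $\sqrt{mD(\rho\|\rho_0)}$.

## III. Main Result

Call a distribution $p(t)p(x_1|t)p(x_2|t)$, with $T$ finite, an *input law*. A *conditional coupling* $\pi=(\pi_t)$ assigns to each $t$ a distribution on $\mathcal U\times\mathcal V$ with marginals $p_{U|t}$ and $p_{V|t}$. Its mean and its cost are

$$\bar\pi=\sum_tp(t)\pi_t,\qquad I(\pi)=\sum_tp(t)D(\pi_t\|p_{U|t}\times p_{V|t}).$$

Let $\mathcal R^*(E)$ be the closure of the nonnegative triples such that, for some input law,

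$$
\begin{aligned}
R_1&\le\min_sI(X_1;\tilde Y|X_2,T),\\
R_2&\le\min_sI(X_2;\tilde Y|X_1,T),\\
R_1+R_2&\le\min_sI(X_1,X_2;\tilde Y|T),
\end{aligned}\tag{1}
$$

$$\alpha\ge\sup_{\pi:\,I(\pi)\le E}\Phi(\bar\pi).\tag{2}$$

**Theorem 1.** *Under the assumptions of Section II, $\mathcal R^*(E)\subseteq\mathcal R(E)$ for every $E\in[0,\infty]$. If the communication channel is label-revealing, then $\mathcal R(E)=\mathcal R^*(E)$.*

The rates are evaluated with conditionally independent inputs, whereas the MSE is evaluated at the least favorable dependence of cost at most $E$. For $E=0$ only the product coupling is admitted, and for $E=\infty$ all couplings are. If one transmitter has a single input symbol, the formula reduces to that of [1].

The converse needs the following theorem. It says that any two codebooks contain, at least as often, all the approximate joint types found between two conditional type classes of no smaller rates. Write $\hat P(u^n,v^n)$ for the joint type.

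**Theorem 2.** *Fix finite $\mathcal U,\mathcal V$ and $\epsilon>0$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all distributions $\mu$ on $\mathcal U^n$ and $\nu$ on $\mathcal V^n$.*

*There are sets $\mathcal A,\mathcal B$ with $\mu(\mathcal A)\nu(\mathcal B)\ge c$, and maps $a_i$ on $\mathcal U^n$ and $b_i$ on $\mathcal V^n$, $i\in[1:n]$, with these properties. Draw $(U^n,V^n)\sim\mu(\cdot|\mathcal A)\times\nu(\cdot|\mathcal B)$ and an independent uniform index $K$. Set $(U,V)=(U_K,V_K)$ and $T=(K,a_K(U^n),b_K(V^n))$. Then*

$$H(U^n)\le nH(U|T),\qquad H(V^n)\le nH(V|T),\tag{3}$$

*and every conditional coupling $\pi$ satisfies*

$$\mathbb P\big(\|\hat P(U^n,V^n)-\bar\pi\|\le\epsilon\big)\ge\tfrac14\,2^{-nI(\pi)}.\tag{4}$$

Both proofs use the damped coupling

$$\pi_t^\eta=(1-\eta)\pi_t+\eta\,p_{U|t}\times p_{V|t}.$$

By convexity, $I(\pi^\eta)\le(1-\eta)I(\pi)$.

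*Proof of Thm. 1.* We first describe how to insert pilots. The *$\eta$-padding* of an input law uses that law with probability $1-\eta$. With probability $\eta$, the time-sharing variable instead specifies a deterministic input pair, drawn from $(1-\eta)p(x_1,x_2)+\eta\cdot\text{uniform}$.

Padding multiplies the bounds in (1) by $1-\eta$. A conditional coupling $\pi'$ of the padded law corresponds to a conditional coupling $\pi$ of the original law, and

$$I(\pi^\eta)\le(1-\eta)I(\pi)=I(\pi'),\qquad 
\bar\pi'\ge(1-\eta)\bar\pi^\eta+\frac{\eta^2}{|\mathcal X_1||\mathcal X_2|}\quad\text{entrywise}.\tag{5}$$

**Achievability:** Take an input law satisfying (2) and pad it. By (5), the padded law satisfies (2) with $\alpha/(1-\eta)$ in place of $\alpha$. Choose sequences $t^n$ and conditional types for the two inputs that converge to the padded law. Draw all codewords independently and uniformly from the corresponding conditional type classes.

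The decoder looks for the unique message pair that is jointly typical with $(t^n,\tilde y^n)$ for some $s$. The usual type counting for compound multiple-access channels [14] shows that the ensemble error probability vanishes, uniformly in $s$, at rates approaching any pair allowed by (1) for the padded law. The continuum of states causes no difficulty, since there are only polynomially many types.

Use the posterior mean as the estimator, and fix $\beta>\alpha/(1-\eta)$. We claim that there is $\gamma>0$ such that, for large $n$, every pair from the two type classes with $n\,\mathsf{MSE}>\beta$ has empirical $I(U;V|T)>E+\gamma$. For $E=\infty$, the claim is that no such pair exists.

Otherwise, along a subsequence, the joint types of offending pairs would converge to a limit that defines a conditional coupling of cost at most $E$. The pilots give the limiting input type full support. Lemma 1 would then give $\lim n\,\mathsf{MSE}\le\alpha/(1-\eta)$, a contradiction.

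The two random label sequences are independent and uniform on their conditional type classes. By type counting, their empirical $I(U;V|T)$ exceeds $E+\gamma$ with probability at most $\mathrm{poly}(n)2^{-n(E+\gamma)}$. Markov's inequality now gives codebooks that meet the error and outage requirements together. Let $\beta\downarrow\alpha/(1-\eta)$ and $\eta\downarrow0$.

**Converse:** Take codes achieving $(R_1,R_2,\alpha)$, fix a small $\epsilon>0$, and apply Thm. 2 to the laws of the label sequences. Keep the messages whose label sequences lie in $\mathcal A$ and $\mathcal B$. The retained messages are independent and uniform, and the rates change by $o(1)$. The error and outage probabilities grow by a factor of at most $1/c$. The inputs $X_j=X_{j,K}$ are independent given $T$, so they define an input law.

We first bound the rates. Fix $s$. The output determines the labels, and the label sequences determine all $a_i$ and $b_i$. Therefore (3) gives

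$$
\begin{aligned}
H(\tilde Y^n|X_2^n)&=H(U^n)+H(\tilde Y^n|U^n,X_2^n)\\
&\le nH(U|X_2,T)+nH(\tilde Y|U,X_2,T)=nH(\tilde Y|X_2,T),\\[2pt]
H(\tilde Y^n)&=H(U^n)+H(V^n)+H(\tilde Y^n|U^n,V^n)\\
&\le nH(U,V|T)+nH(\tilde Y|U,V,T)=nH(\tilde Y|T),
\end{aligned}
$$

and symmetrically $H(\tilde Y^n|X_1^n)\le nH(\tilde Y|X_1,T)$. Subtract $H(\tilde Y^n|X_1^n,X_2^n)=nH(\tilde Y|X_1,X_2,T)$ and apply Fano's inequality. The three rate bounds follow, up to $o(1)$, at states with vanishing error probability.

The single-letter mutual informations are continuous in $s$, uniformly over input laws. Cover $\mathcal S$ by finitely many intervals on which they vary by at most $\epsilon/2$. Each interval has positive prior mass, so for each $n$ it contains a state with error probability $O(P_e^{(n)})$. Hence (1) holds up to an additive $\epsilon$ for large $n$.

We next bound the MSE. Let $\mathcal Q_\alpha=\{Q:\Phi(Q)\le\alpha\}$. There is $\beta>\alpha$ such that, for large $n$, every pair with $n\,\mathsf{MSE}\le\beta$ has label type within $\epsilon$ of $\mathcal Q_\alpha$. Otherwise, letting $\beta\downarrow\alpha$ along a subsequence with convergent types would contradict Lemma 1.

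If $I(\pi)\le E$, the probability in (4) exceeds the outage probability of the retained code for large $n$, uniformly in $\pi$. The event in (4) thus contains a pair that is not in outage. Consequently,

$$I(\pi)\le E\quad\Longrightarrow\quad \|\bar\pi-Q\|\le2\epsilon\ \text{ for some }Q\in\mathcal Q_\alpha.\tag{6}$$

Finally, pad the input law with $\eta^2=2\epsilon|\mathcal X_1||\mathcal X_2|$. By (5), and by (6) applied to $\pi^\eta$, every coupling $\pi'$ of cost at most $E$ satisfies $\bar\pi'\ge(1-\eta)Q$ for some $Q\in\mathcal Q_\alpha$. Therefore

$$\Big((1-\eta)(R_1-\epsilon)^+,\ (1-\eta)(R_2-\epsilon)^+,\ \frac{\alpha}{1-\eta}\Big)\in\mathcal R^*(E).$$

Letting $\epsilon\downarrow0$ completes the proof. ∎

*Proof of Thm. 2.* Let $\delta>0$ be small. Constants in $O(\cdot)$ depend only on the alphabets.

**Step 1: Nearly independent letters within blocks.** For now let $(U^n,V^n)\sim\mu\times\nu$. Take a positive integer $k\ge\delta^{-1}\log(|\mathcal U||\mathcal V|)$. Give the coordinates independent uniform times $\theta_i\in[0,1)$, and form the blocks

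$$L_\ell=\{i:(\ell-1)/k\le\theta_i<\ell/k\},\qquad \ell\in[1:k].$$

Write $u_{[\ell]}$, $u_{<\ell}$, and $u_{>\ell}$ for the letters in, before, and after block $\ell$.

Let $h_i(\theta)$ be $H(U_i\mid U_j:j\ne i,\ \theta_j<\theta)$, averaged over the times. It is nonincreasing and lies in $[0,\log|\mathcal U|]$. The chain rule gives $H(U^n)=\sum_i\int_0^1h_i$. The average of $\sum_\ell\sum_{i\in L_\ell}H(U_i|U_{<\ell})$ is the corresponding left Riemann sum, so it exceeds $H(U^n)$ by at most $(n/k)\log|\mathcal U|$. The same argument applies to $V^n$ in the reverse order. We can therefore fix blocks with

$$\sum_\ell\sum_{i\in L_\ell}\big[H(U_i|U_{<\ell})+H(V_i|V_{>\ell})\big]\le H(U^n)+H(V^n)+n\delta.$$

Choose a finite set $\mathcal G_1$ of positive distributions on $\mathcal U$ such that every distribution $q$ has $D(q\|a)\le\delta$ for some $a\in\mathcal G_1$. Choose $\mathcal G_2$ likewise for $\mathcal V$. For $i\in L_\ell$, let $a_i\in\mathcal G_1$ be such an approximation to the law of $U_i$ given $u_{<\ell}$, and let $b_i\in\mathcal G_2$ approximate the law of $V_i$ given $v_{>\ell}$. Conditional laws on null histories are fixed arbitrarily.

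Then $\tilde\mu(u^n)=\prod_ia_i(u_i)$ and $\tilde\nu(v^n)=\prod_ib_i(v_i)$ are probability distributions, and

$$D(\mu\|\tilde\mu)+D(\nu\|\tilde\nu)\le3n\delta.$$

**Step 2: Choice of $\mathcal A$ and $\mathcal B$.** Let $\Lambda(u^n,v^n)$ be the empirical distribution, over $i\in[1:n]$, of the triples (block of $i$, $a_i$, $b_i$). Sample $r=\lceil k|\mathcal G_1||\mathcal G_2|/\delta^2\rceil$ coordinates independently and uniformly. Their empirical distribution $\Lambda'$ satisfies $\mathbb E\|\Lambda-\Lambda'\|\le\delta$. Fix a sample for which this holds on average under $\mu\times\nu$.

Partition $\mathcal U^n$ by the sampled values of $a_i$, and $\mathcal V^n$ by those of $b_i$. There are at most $M=(|\mathcal G_1||\mathcal G_2|)^r$ product cells, and $\Lambda'$ is constant on each. Conditioning on the cell increases the sum of the two divergences by at most $\log M$ on average, which is at most $n\delta$ for large $n$.

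By Markov's inequality, cells of total probability at least $1/2$ have both a divergence sum of at most $16n\delta$ and a conditional mean of $\|\Lambda-\Lambda'\|$ of at most $4\delta$. One such cell $\mathcal A\times\mathcal B$ has probability at least $c=1/(2M)$.

From now on $\mu,\nu$ denote the conditioned laws, while $a_i,b_i$ are unchanged. We have

$$D(\mu\|\tilde\mu)+D(\nu\|\tilde\nu)\le16n\delta,\qquad \mathbb E\|\Lambda-\mathbb E\Lambda\|\le8\delta.\tag{7}$$

Since $a_i$ depends only on earlier blocks and $V^n$ is independent of $U^n$,

$$H(U^n)\le\sum_iH(U_i|a_i)=nH(U|T).$$

The same holds for $V^n$, which proves (3).

**Step 3: Correcting the marginals.** For each $u_{<\ell}$, Marton's inequality gives a kernel that maps $\prod_{i\in L_\ell}a_i$ to $\mu(u_{[\ell]}|u_{<\ell})$. Call it the correction kernel. By the chain rule, Cauchy-Schwarz, and (7), the expected number of letters changed, summed over the blocks with histories drawn from $\mu$, is at most $4n\sqrt\delta$. Define correction kernels for $\nu$ in the reverse order.

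The total variation distance between $a_i$ and the law of $U_i$ given $u_{<\ell}$ is at most the probability that letter $i$ is changed. Averaging over histories gives

$$\mathbb E\|p_{U|T}-a_K\|+\mathbb E\|p_{V|T}-b_K\|=O(\sqrt\delta).$$

Now fix $\pi$. For $t=(i,a,b)$, pass the two components of $\pi_t$ independently through the kernels of maximal couplings from $p_{U|t}$ to $a$ and from $p_{V|t}$ to $b$. Average the result over $K$ given $(a_K,b_K)=(a,b)$. This produces a coupling $\sigma_{a,b}$ of $a$ and $b$. Data processing, convexity, and the preceding bound give

$$\mathbb E\,D(\sigma_{a_K,b_K}\|a_K\times b_K)\le I(\pi),\qquad \|\mathbb E\,\sigma_{a_K,b_K}-\bar\pi\|=O(\sqrt\delta).\tag{8}$$

**Step 4: Coupling in opposite orders.** Given $(u_{<\ell},v_{>\ell})$, draw independent letter pairs from $\sigma_{a_i,b_i}$, $i\in L_\ell$. Then apply the two correction kernels independently. Call the resulting law $\Gamma_\ell$. Its marginals are $\mu(u_{[\ell]}|u_{<\ell})$ and $\nu(v_{[\ell]}|v_{>\ell})$. On null histories, take the product of these marginals. Define

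$$\Gamma(u^n,v^n)=\prod_{\ell=1}^k\Gamma_\ell(u_{[\ell]},v_{[\ell]}\mid u_{<\ell},v_{>\ell}).$$

The block $v_{[1]}$ occurs only in the first factor, and summing over it turns that factor into $\mu(u_{[1]})$. After this, $v_{[2]}$ occurs only in the second factor, and so on. Summing in the same way over $u_{[k]},u_{[k-1]},\ldots$ gives

$$\Gamma(u_{\le\ell},v_{\ge\ell})=\mu(u_{<\ell})\,\nu(v_{>\ell})\,\Gamma_\ell(u_{[\ell]},v_{[\ell]}\mid u_{<\ell},v_{>\ell}).\tag{9}$$

Thus $\Gamma$ is a coupling of $\mu$ and $\nu$. Moreover, the two histories of each block remain independent under $\Gamma$, whatever $\pi$ is. This is why one variable $T$ serves all couplings.

By (9), $D(\Gamma\|\mu\times\nu)$ is the sum of the expected mutual informations of the laws $\Gamma_\ell$. The correction kernels cannot increase these, so (8) gives

$$D(\Gamma\|\mu\times\nu)\le nI(\pi).\tag{10}$$

We next show that the joint type concentrates under $\Gamma$. Let $N_\ell$ be the table of label-pair counts in block $\ell$. By (9), $\mathbb E_\Gamma\|N_\ell-\sum_{i\in L_\ell}\mathbb E\,\sigma_{a_i,b_i}\|$ is at most the sum of three terms:

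- twice the expected number of corrected letters in the block;
- $\sqrt{|\mathcal U||\mathcal V||L_\ell|}$, for the fluctuation of the independent draws;
- $n\,\mathbb E\|\Lambda(\ell,\cdot,\cdot)-\mathbb E\Lambda(\ell,\cdot,\cdot)\|$, for the fluctuation of the pairs $(a_i,b_i)$.

The last expectation is the same under $\Gamma$ as under $\mu\times\nu$, again by (9). Summing over the blocks and using (7) and (8), we obtain, for $n\ge k/\delta$,

$$\mathbb E_\Gamma\|\hat P(U^n,V^n)-\bar\pi\|=O(\sqrt\delta).\tag{11}$$

**Step 5: Change of measure.** Put $\eta=\min\{\epsilon/4,1/2\}$ and construct $\Gamma$ for $\pi^\eta$, whose mean is within $\epsilon/2$ of $\bar\pi$. Let $F$ be the event in (4). By (11) and Markov's inequality, a choice of $\delta$ depending only on $\epsilon$ and the alphabets ensures $\Gamma(F)\ge1-\eta$. Data processing and (10) give

$$(1-\eta)\log\frac1{(\mu\times\nu)(F)}-1\le D(\Gamma\|\mu\times\nu)\le(1-\eta)nI(\pi).$$

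This proves (4). ∎

For a general channel, we can give the labels to the decoder and apply Thm. 1. Each bound in (1) then grows by at most $\Delta=\max_{s,\,p(x_1)p(x_2)}H(U,V|\tilde Y)$, which yields the following statement.

**Corollary 1.** *For any two-transmitter channel satisfying the assumptions of Section II, if $(R_1,R_2,\alpha)\in\mathcal R(E)$, then $((R_1-\Delta)^+,(R_2-\Delta)^+,\alpha)\in\mathcal R^*(E)$.*

The formula has an evident analogue for $d$ transmitters. On noiseless links it reads $R_j\le H(X_j|T)$ together with (2), where $\pi_t$ couples $d$ marginals and its cost is the divergence from their product. This analogue is false.

**Theorem 3.** *For every $d\ge3$ and $q\ge5$, there is a regular sensing channel with $d$ transmitters and noiseless $q$-ary links such that, for every $E>0$, the smallest attainable $\alpha$ is $1$ and the largest sum rate at $\alpha=1$ is $\frac d2\log q$. The single-letter formula allows a sum rate of at most $\max\{\log q,d\}$ at $\alpha=1$.*

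*Proof.* Let the inputs be the $q$-th roots of unity, and let $S$ be uniform on $[0,1]$. Choose distinct positive integers $r_{jk}$, $j<k$, and put

$$J_x(s)=1+d^{-2}\sum_{j<k}\cos(2\pi r_{jk}s)\operatorname{Im}(x_j\bar x_k)\in[\tfrac12,\tfrac32].$$

This is the Fisher information of the binary-output channel

$$W_s(1|x)=\tfrac12\Big(1+\sin\int_0^s\sqrt{J_x(z)}\,dz\Big),\tag{12}$$

which satisfies our assumptions. Write $\rho_{jk}=\mathbb E_Q\operatorname{Im}(X_j\bar X_k)$. Jensen's inequality gives $\Phi(Q)\ge1$, with equality exactly when all $\rho_{jk}$ vanish. By compactness, $\Phi(Q)\to1$ forces all $\rho_{jk}\to0$.

Let every transmitter follow each data symbol by its complex conjugate, a form of alignment in the spirit of [15]. Then every tuple of codewords has all $\rho_{jk}=0$. Add a small fraction of pilots that cycle through all input tuples. Lemma 1 shows that the rates $R_j=\frac12\log q$ belong to the region at $\alpha=1$.

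To bound the formula, let $\omega(p_1,\ldots,p_d)$ be the sum over $j<k$ of the length of the range of $\rho_{jk}$ over couplings of $p_j$ and $p_k$. Suppose $\omega=0$. Perturbing the product coupling on a $2\times2$ rectangle shows that

$$\operatorname{Im}\big((x-x')\overline{(y-y')}\big)=0\quad\text{for all }x,x'\in\operatorname{supp}p_j,\ y,y'\in\operatorname{supp}p_k .$$

Either at most one input is random, or every support is collinear and so has at most two points. Hence $\sum_jH(p_j)\le\max\{\log q,d\}$. Since $\omega$ is continuous, for every $\epsilon>0$ there is $\lambda$ such that, for all marginals,

$$\sum_jH(p_j)\le\max\{\log q,d\}+\epsilon+\lambda\,\omega(p_1,\ldots,p_d).\tag{13}$$

Any conditional coupling, given weight $\theta=\min\{1,E/(d\log q)\}$ in a mixture with the product coupling, has cost at most $E$. Thus (2) forces the average of $\omega$ over $T$ to vanish as $\alpha\downarrow1$. Averaging (13) proves the bound on the formula.

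Finally, consider arbitrary codes with $\alpha$ close to $1$. By Lemma 1, a pair of codewords of transmitters $j$ and $k$ whose $\rho_{jk}$ is not small puts every tuple containing it in outage. Apply Thm. 2 to these two codebooks. By (4), every conditional coupling of cost at most $E$ has small $\rho_{jk}$, so the average of $\omega(p_j,p_k)$ is small. Fano's inequality, (3), and (13) with $d=2$ give $R_j+R_k\le\log q$ in the limit $\alpha\downarrow1$. Summing over the pairs completes the proof. ∎

## IV. Numerical Evaluation

Let each of two transmitters select one of two bands, $x_j\in\{0,1\}$, and let the decoder observe both selections. As in [1], take $S\sim\mathrm{Beta}(3,3)$. Suppose that sharing a band is more informative about large states and that using different bands is more informative about small ones:

$$J_x(s)=\begin{cases}s,&x_1=x_2,\\ 1-s,&x_1\ne x_2.\end{cases}$$

The channel (12) realizes these values. With $\rho=Q(X_1=X_2)-Q(X_1\ne X_2)$,

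$$\Phi(Q)=\phi(\rho):=\mathbb E\Big[\frac2{1+\rho(2S-1)}\Big]=\sum_{k\ge0}\frac{30\,\rho^{2k}}{(2k+1)(2k+3)(2k+5)}.$$

This increases from $2$ to $5/2$ with $|\rho|$. At $\alpha=\phi(\tau)$, $\tau\in[0,1]$, the worst-case region is exactly

$$R_1\le1,\qquad R_2\le1,\qquad R_1+R_2\le1+H_2(\tau/2),\tag{14}$$

where $H_2$ is the binary entropy function.

To see this, let $w_t$ be the smallest of the four conditional input probabilities given $T=t$. The range of $\rho$ over conditional couplings has length $4\,\mathbb E w_T$, so (2) requires $\mathbb E w_T\le\tau/2$. The sum rate is at most $1+\mathbb E H_2(w_T)$, and concavity gives (14). A uniform input at one transmitter and a $\mathrm{Bernoulli}(\tau/2)$ input at the other attain each corner. Time sharing attains the points between them.

| $\tau$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Normalized MSE $\alpha$ | 2.000 | 2.018 | 2.078 | 2.202 | 2.500 |
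| Sum rate, $E=\infty$ | 1.000 | 1.544 | 1.811 | 1.954 | 2.000 |
| Sum rate, $E=0$ | 2.000 | 2.000 | 2.000 | 2.000 | 2.000 |

The BCRB proxy $1/\mathbb E J_Q(S)$ equals $2$ for every joint type, so it predicts no tradeoff. Under the exact MSE, the estimation-optimal point costs half of the sum rate. The same loss occurs for every $E>0$. Indeed, every coupling here has cost at most $1$, so damping gives $\mathbb E w_T\le\tau/(2\min\{E,1\})$, which vanishes with $\tau$.

This example also shows that the label-revealing assumption cannot be dropped from Thm. 1. Pass the two selections through independent erasure channels with erasure probability $e\in(0,1)$. For $E>0$ and $\alpha=2$, the region $\mathcal R^*(E)$ has sum rate $1-e$.

Now let the first transmitter send each coded bit $x$ as $(x,x)$, and let the second send each coded bit $z$ as $(z,1-z)$. Every pair of codewords agrees in exactly half of the positions, and each transmitter attains rate $(1-e^2)/2$. With a vanishing fraction of pilots, $\mathcal R(E)$ therefore contains a point with $\alpha=2$ and sum rate $1-e^2>1-e$.

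## V. Conclusion

Guaranteeing the exact Bayesian MSE for every codeword is free with one transmitter, but it can cost half of the sum rate with two. For regular finite-alphabet channels that reveal the labels, we determined this cost for every outage exponent and showed that conditional constant composition codes are optimal. When the labels are received with noise, or when there are three or more transmitters, simple two-symbol codes can beat the single-letter formula. The general regions in those cases remain open.
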